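# SHARP STABILITY OF THE LEARNED GEOMETRY IN GENERIC TRANSPORTED GAUSSIAN MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A transported Gaussian model describes $K$ classes by one invertible map into $\mathbb R^m$ and $K$ Gaussian heads, and uses the map to define a geometry. We determine when a nearly optimal population likelihood forces a nearly correct map, up to an affine transformation. We assume a well-specified model with $m\ge2$, but allow arbitrary fitted heads and place no bound on the derivatives of the fitted map. Error is a truncated mean square on the overlap of the classes, and constants depend on the true heads.

For almost every choice of true heads, $m+1$ classes identify the map, yet fits with arbitrarily small excess negative log-likelihood $\delta$ can stay a fixed distance from it. For almost every choice with $K\ge m+2$, the worst error has exact order $\delta^{(K-m-1)/(K-m+1)}$ if the likelihood-ratio map is not injective. It has order $\delta$ if that map is injective, as it is once $K\ge2m+1$.

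Without genericity, any $m(m+1)/2+2$ heads with affinely independent natural parameters give a Hölder bound, and this number is optimal. For $m\ge3$, injectivity of the likelihood ratios alone does not even ensure identifiability.

## 1 INTRODUCTION

The off-log map gives global coordinates on full-rank correlation matrices (Archakov & Hansen, 2021). CorTG (Anonymous, 2026) follows it with a learned diffeomorphism and fits one Gaussian head per class. Distances, geodesics and Fréchet means are then computed in the learned coordinates. These quantities describe the data only insofar as the likelihood determines the coordinates.

The CorTG paper classifies the ambiguity when the heads are fixed and share one covariance. It leaves open the model that is actually trained, whose heads are learned and have different covariances. The standard exponential-family argument (Khemakhem et al., 2020) needs $m(m+3)/2+1$ classes for full covariances. Both results also assume an exact fit. Training gives only a small loss, so the relevant question is how far the geometry can move at that loss.

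We answer this question uniformly over all fitted diffeomorphisms and Gaussian heads. Table 1 summarizes the generic case. The contributions are as follows.

- **Sharp recovery exponents.** For almost all heads and every $K$, we find the exact order of the worst recovery error. Stable recovery needs one more class than identifiability.
- **A criterion for all heads.** Every family is either Hölder stable or has no modulus of continuity, and we characterize the two cases. The threshold $m+2$ also holds for almost all diagonal and diagonal-plus-low-rank (DPLR) heads.
- **The optimal count without genericity.** Exactly $m(m+1)/2+2$ affinely independent heads are needed to guarantee stability. For $m\ge3$, an explicit nonlinear map keeps $m(m-1)/2+3$ such heads Gaussian, although their likelihood ratios embed $\mathbb R^m$.

Table 1: Recovery for almost all true heads. The worst error $\omega(\delta)$ is defined in Eq. (4).

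| Classes | Identifiable | Order of $\omega(\delta)$ as $\delta\downarrow0$ |
|---|---|---|
| $2\le K\le m$ | fails on an open set | $1$ |
| $K=m+1$ | yes | $1$ |
| $m+2\le K\le2m$ | yes | $\delta^{\frac{K-m-1}{K-m+1}}$, or $\delta$ if the likelihood ratios are injective |
| $K\ge2m+1$ | yes | $\delta$ |

## 2 PRELIMINARIES

**Transported Gaussian models.** Let $\mathcal M$ be a manifold of dimension $m\ge2$, and let $K\ge2$. For $d\times d$ correlation matrices, $m=d(d-1)/2$. A model consists of a $C^1$ diffeomorphism $\Psi:\mathcal M\to\mathbb R^m$ and nondegenerate heads $P_k=\mathcal N(\mu_k,\Sigma_k)$ with densities $p_k$. Class $k$ has the law of $\Psi^{-1}(Z)$ with $Z\sim P_k$. The learned distance $d_\Psi$ is the pullback of the Euclidean distance.

**Affine gauge.** The heads can absorb an invertible affine map. We therefore normalize the first head of every model to the standard Gaussian, whose law and density are both written $\gamma$. With $n=K-1$, the log-likelihood ratios form a quadratic map $\ell:\mathbb R^m\to\mathbb R^n$,

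$$\ell_k(x)=\log\frac{p_k(x)}{p_1(x)}=-\tfrac12x^\top A_kx+b_k^\top x+c_k,\qquad k=2,\dots,K.\tag{1}$$

The parameter $\theta=(A_k,b_k)_{k\ge2}$ determines the $c_k$. It ranges over the open convex set $\Theta$ where every $A_k$ is symmetric and $I+A_k\succ0$. The orthogonal group acts isometrically on $\Theta$ by $\ell\mapsto\ell\circ O$, and $\mathcal O(\theta)$ denotes the orbit.

**Fit and recovery error.** The data follow a true model $(\Psi_*,\theta)$. For a fitted model $(\Psi,\theta')$, put $G=\Psi\circ\Psi_*^{-1}$ and mark its other objects with primes. In the true latent coordinates, the fitted densities are $q_k=p_k'(G)|\det DG|$. The excess class-conditional negative log-likelihood is

$$\delta(G,\theta')=\sum_{k=1}^KD_{\rm KL}(p_k\,\|\,q_k).\tag{2}$$

We measure recovery under the overlap measure $\nu(dx)=\min_kp_k(x)\,dx$, which is comparable to Lebesgue measure on compact sets:

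$$\operatorname{err}(G)=\inf_{a\text{ affine}}\int\min\{1,|a(G(x))-x|^2\}\,d\nu(x),\tag{3}$$

$$\omega(\delta)=\sup\{\operatorname{err}(G):\delta(G,\theta')\le\delta\text{ for some }\theta'\in\Theta\}.\tag{4}$$

The heads are *identifiable* if $\delta(G,\theta')=0$ forces $G$ to be affine. They are *stable* if $\omega(\delta)\to0$ as $\delta\downarrow0$.

Throughout, $X\sim\gamma$, and "almost every" refers to Lebesgue measure. Positive constants $c,C$ may depend on $\theta$, but never on the fit.

## 3 THEORETICAL ANALYSIS

Appendix B contains supporting lemmas, and Appendix C proves the statements of this section.

### 3.1 Stability Criterion

Call $\theta$ *rigid* if the following two conditions hold.

- **(R1)** The map $\ell$ is injective on a set of full measure.
- **(R2)** If $\ell'(X)$ and $\ell(X)$ have the same law, then $\theta'\in\mathcal O(\theta)$.

Neither condition involves a transport.

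**Theorem 3.1 (Stability dichotomy).** *Let $\theta\in\Theta$.*

*(a) If $\theta$ is rigid, there are $C,\alpha>0$ such that every fit admits an orthogonal $O$ with*

$$\int\min\{1,|OG(x)-x|^2\}\,d\nu\le C\,\delta(G,\theta')^\alpha.\tag{5}$$

*Moreover, every Borel automorphism of $\mathbb R^m$ that sends all $P_k$ to nondegenerate Gaussians is affine almost everywhere.*

*(b) If $\theta$ is not rigid, then $\inf_{\delta>0}\omega(\delta)>0$.*

By the triangle inequality, Eq. (5) also controls the learned distance:

$$\iint\min\{1,(d_\Psi-d_{\Psi_*})^2\}\,d\nu\,d\nu\le4C\,\delta(G,\theta')^\alpha.$$

### 3.2 Class Thresholds

Consider the following condition on the true covariances:

$$v\in\mathbb C^m,\quad v^\top(\Sigma_k^{-1}-\Sigma_1^{-1})v=0\ \text{ for all }k\quad\Longrightarrow\quad v=0.\tag{N}$$

For $K\ge m+1$, it holds whenever the resultant of the forms with $k=2,\dots,m+1$ is nonzero. This resultant is a rational function of the covariances. It is nonzero at $\Sigma_1=I$, $\Sigma_{i+1}^{-1}=I+e_ie_i^\top$. Thus (N) holds for almost all full covariances. It also holds for almost all parameters of the DPLR family of any fixed rank, including rank zero.

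**Theorem 3.2 (Identifiability and stability thresholds).**

*(a) If $K\le m$, no heads are stable, and heads with $A_2\succ0$ are not identifiable.*

*(b) If $K=m+1$ and (N) holds, the heads are identifiable for almost all means, but are stable for no choice of means.*

*(c) If $K\ge m+2$ and (N) holds, the heads are rigid for almost all means.*

The fitted covariances need not satisfy (N) or share any structure with the true ones.

### 3.3 Sharp Recovery Exponents

The main theorem gives the exact modulus of continuity.

**Theorem 3.3 (Sharp exponent).** *Let $K\ge m+2$. For almost every $\theta\in\Theta$,*

$$c\,\delta^\alpha\le\omega(\delta)\le C\,\delta^\alpha\quad(0<\delta\le1),\qquad
\alpha=\begin{cases}\dfrac{K-m-1}{K-m+1},&\ell\text{ not injective},\\[2mm]1,&\ell\text{ injective}.\end{cases}\tag{6}$$

*Eq. (5) holds with this exponent. Fits with sufficiently small loss also satisfy $\operatorname{dist}(\theta',\mathcal O(\theta))\le C\,\delta(G,\theta')^{1/2}$.*

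*For $K\ge2m+1$, the map $\ell$ is injective for almost every $\theta$. For $K\le2m$, it is noninjective on a nonempty open set of heads. It is noninjective for almost every $\theta$ if $K$ is at most the smallest power of two exceeding $m$.*

The exponent has a geometric origin. The image of $\ell$ crosses itself in codimension $j=K-m-1$. Exchanging the two sheets within distance $\varepsilon$ of a crossing misplaces mass $\varepsilon^j$ at likelihood cost $\varepsilon^{j+2}$. The upper bound shows that no other change of the transport or the heads has a worse order.

For example, the Indian Pines benchmark of Anonymous (2026) has $m=10$ and $K=12$. A generic well-specified model of that size has exponent exactly $1/3$.

### 3.4 Guarantees without Genericity

Call the heads *affinely independent* if their natural parameters $(\Sigma_k^{-1},\Sigma_k^{-1}\mu_k)$ are. Equivalently, $1,\ell_2,\dots,\ell_K$ are linearly independent.

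**Theorem 3.4 (Optimal worst-case count).** *Any $K\ge m(m+1)/2+2$ affinely independent heads are rigid. There are $m(m+1)/2+1$ affinely independent heads that are not stable.*

With learned heads, one cannot replace these hypotheses by a rank or injectivity condition on $\ell$.

**Proposition 3.5 (Nonlinear equivalence with injective likelihood ratios).** *For $m\ge3$, there are $m(m-1)/2+3$ affinely independent heads for which $\ell$ is a smooth embedding, but which are not identifiable.*

## 4 CONCLUSION

For generic heads, likelihood controls the learned geometry exactly when there are at least $m+2$ classes, and Theorem 3.3 gives the sharp order of this control. The results concern population likelihood in a well-specified model, and the constants are not uniform in the heads or the dimension. The lower bounds use smooth maps with no common derivative bound, so a restricted architecture may do better. For exact identifiability with $m\ge3$, the worst-case number of affinely independent heads lies between $m(m-1)/2+4$ and $m(m+1)/2+2$. We have not determined it.

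## A RELATED WORK

**Maps preserving normality.** Classical work includes Ghosh (1969) and Nabeya & Kariya (1986). Parthasarathy (2013) proves that a Borel automorphism is affine if it keeps Gaussian $m+1$ laws with identity covariance and affinely independent means. He also describes the piecewise linear maps allowed by certain centered families. Theorems 3.2(c) and 3.4 give the affine conclusion for different covariances, with an error bound. Proposition 3.5 uses a twist of the kind in Anonymous (2026), with an angle chosen to carry additional quadratics to quadratics.

**Identifiable representations.** Khemakhem et al. (2020) and Sorrenson et al. (2020) need one more class than there are sufficient statistics. Other results assume single-node interventions (Buchholz et al., 2023) or piecewise affine maps (Kivva et al., 2022; Wu, 2026). Buchholz & Schölkopf (2024) prove approximate recovery for maps close to local isometries. Nielsen et al. (2025) show that small KL divergence need not give similar representations in softmax models. We know of no earlier sharp modulus over unrestricted diffeomorphisms and learned Gaussian heads.

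**Techniques.** For a *known* quadratic map, the counts $m+1$ for almost-everywhere injectivity and $2m$ for injectivity are familiar from phase retrieval, as is the link to nonsingular bilinear maps (Balan et al., 2006; Gao et al., 2018; Wang & Xu, 2019). Here the quadratic map must itself be recovered. The use of likelihood-ratio laws follows Blackwell (1953). Lemma B.1 is a version of classical approximations by volume-preserving diffeomorphisms (Anosov & Katok, 1970; Brenier & Gangbo, 2003). The pole count in Lemma B.4 adapts the Noether–Fano method (Kollár et al., 2004).

## B SUPPLEMENTARY LEMMAS

### B.1 Smooth Rearrangements

The coordinatewise normal distribution function identifies $(\mathbb R^m,\gamma)$ with the open unit cube and Lebesgue measure. A *cell of level $N$* is the preimage of a grid cube of side $1/N$.

**Lemma B.1 (Rearrangement).** *Below, the $G_i$ are $\gamma$-preserving $C^\infty$ diffeomorphisms.*

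*(a) Given disjoint pairs of cells of one level, there is a $\gamma$-preserving map $\sigma$ that exchanges the cells of each pair and is the identity elsewhere. There are $G_i$ with $\gamma\{G_i\ne\sigma\}\to0$.*

*(b) Every coupling $(X,Y)$ of $\gamma$ with itself is a limit in law of pairs $(X,G_i(X))$.*

*(c) If $(X,G_i(X))\to(X,Y)$ in law, then for every $\theta'$,*

$$\delta(G_i,\theta')\to\sum_{k\ge2}\mathbb E\big[e^{\ell_k(X)}(\ell_k(X)-\ell_k'(Y))\big].\tag{7}$$

*Proof.* (a) Work in the cube. Two adjacent grid cubes form a box $R\times Q$, where $R$ is a planar rectangle, which we center at zero. The half-turn $(z,z')\mapsto(-z,z')$ exchanges them.

Choose a norm $g$ on $\mathbb R^2$, smooth away from zero, whose unit ball lies inside $R$ and nearly fills it. The Hamiltonian flow $\varphi_t$ of $g^2$ is transitive on level curves and commutes with nonzero scalar multiplications. Hence $\varphi_\tau=-I$ for some $\tau$. For $\chi\in C_c^\infty((0,1)\times Q)$, the map

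$$(z,z')\mapsto\big(\varphi_{\tau\chi(g(z),z')}(z),z'\big)$$

is a shear in action–angle coordinates. It is therefore a volume-preserving diffeomorphism, compactly supported in the box. With a suitable $\chi$, it equals the half-turn outside a set of arbitrarily small measure.

This kind of approximation is preserved under composition, because all maps preserve measure. Conjugating a half-turn by half-turns along a path of cubes exchanges any two cubes and fixes the others pointwise.

(b) At level $N$, the masses that the coupling gives to pairs of cells form $N^{-m}$ times a doubly stochastic matrix. Approximate that matrix by a rational doubly stochastic one, and realize the latter by a permutation of finer cells. Write the permutation as a product of transpositions, apply (a), and let $N\to\infty$.

(c) Here $q_1=\gamma$ and $q_k=e^{\ell_k'\circ G_i}\gamma$, so the loss equals the sum in Eq. (7) with $Y=G_i(X)$. We have $e^{\ell_k}\in L^{1+\epsilon}(\gamma)$ for some $\epsilon>0$, and polynomials lie in every $L^p(\gamma)$. Hölder's inequality gives uniform integrability. □

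### B.2 Spaces of Quadratics

Let $\mathcal P_2$ be the space of real polynomials of degree at most two, of dimension $(m+1)(m+2)/2$. Set

$$V=\operatorname{span}\{1,\ell_2,\dots,\ell_K\},\qquad V^+=V+\mathbb R|x|^2.$$

Write $\hat x=(1,x)$ and $v^\circ=(0,v)$. Each $f\in\mathcal P_2$ has a symmetric bilinear form $\hat f$ on $\mathbb C^{m+1}$ with $f(x)=\hat f(\hat x,\hat x)$.

Let $W\subset\mathcal P_2$ be a subspace containing $1$. Its annihilator $W^\perp\subset\operatorname{Sym}^2\mathbb C^{m+1}$ has dimension $\operatorname{codim}W$. A *base point* of $W$ is a nonzero $v\in\mathbb C^m$ with $\hat f(v^\circ,v^\circ)=0$ for all $f\in W$. Condition (N) says that $V$ has no base point.

We say that $W$ *separates* if the set of pairs $x\ne y$ in $\mathbb C^m$ on which all $f\in W$ agree has dimension less than $m$. A basis $\mathbf f$ of $W$ then defines a generically injective map, which is birational onto its image. Thus $x=R(\mathbf f(x))$ off a proper algebraic set, for some rational map $R$.

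**Lemma B.2 (Separation).** *(a) If $\operatorname{codim}W\le m-1$, then $W$ separates. (b) Fix the $A_k$. For almost all $(b_k)$, the space $V$ separates if $K\ge m+2$, and $V^+$ separates if $K\ge m+1$.*

*Proof.* Put $u=(x+y)/2$ and $v=y-x\ne0$.

(a) An unseparated pair gives $\hat y\hat y^\top-\hat x\hat x^\top\in W^\perp$. The first row of this matrix determines $v$. Its remaining block $uv^\top+vu^\top$ then determines $u$. The pairs therefore inject algebraically into a space of dimension at most $m-1$.

(b) The equations for $V$ are $(b_k-A_ku)^\top v=0$. For each $(u,v)$, they impose $n$ independent conditions on $(b_k)\in\mathbb C^{nm}$. By the fiber dimension theorem, outside a proper algebraic set of $(b_k)$ the solutions have dimension at most $2m-n$. For $V^+$, the additional equation $u^\top v=0$ lowers this bound to $2m-1-n$. The real points of a proper algebraic set form a null set. □

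**Lemma B.3 (Algebraic Gaussian symmetries).** *Let $H$ be an analytic, algebraic map from a connected open subset of $\mathbb R^m$ to $\mathbb R^m$, with $\gamma(H(y))|\det DH(y)|=\gamma(y)$. Then $|H(y)|^2-|y|^2$ and $\det DH$ are constant.*

*Proof.* Both $g=(|H|^2-|y|^2)/2$ and $e^g=|\det DH|$ are algebraic. If $g$ were nonconstant, we could restrict to a generic segment on which $g'\ne0$ and use $g$ as the parameter. This would make the exponential function algebraic on an interval. □

**Lemma B.4 (Rational maps preserving quadratics).** *Let $H$ be a real rational self-map of $\mathbb R^m$ with $f\circ H\in\mathcal P_2$ for every $f\in W$. Then $H$ is affine under either of the following assumptions.*

*(a) The space $W$ has no base point.*

*(b) We have $|x|^2\in W$ and $\operatorname{codim}W\le m-1$, and $\det DH$ is a nonzero constant.*

*Proof.* Suppose $H$ is not polynomial. It then has a pole along a complex hypersurface. Near a generic point of that hypersurface, choose holomorphic coordinates $(s,z)$ in which

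$$H=s^{-e}h(s,z),\qquad e\ge1,\qquad v:=h(0,0)\ne0,$$

with $h$ holomorphic. Since each $f\circ H$ is holomorphic, the coefficient of $s^{-2e}$ shows that $v$ is a base point.

(a) There is no such $v$, so $H$ is polynomial. If its degree exceeded one, a nonzero value of its top homogeneous part would again be a base point.

(b) Let $r$ be the dimension of the span of the functionals $\hat f(v^\circ,\cdot)$, $f\in W$. Their common kernel $L$ has dimension $m+1-r$. The space of symmetric products $L\odot v^\circ$ lies in $W^\perp$, as does its complex conjugate.

Since $|x|^2\in W$, we have $v^\top v=0$ and $v^\top\bar v>0$. Thus $v$ and $\bar v$ are independent, and $v^\circ\odot\bar v^\circ\notin W^\perp$. By unique factorization, an element common to the two spaces is a multiple of $v^\circ\odot\bar v^\circ$, so it is zero. Consequently $2(m+1-r)\le m-1$, that is,

$$2r\ge m+3.\tag{8}$$

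Assume $v_m\ne0$, and use the projective chart $\xi_0=1/x_m$, $\xi_i=x_i/x_m$ for $1\le i<m$. The map $\xi\circ H$ is holomorphic near $(0,0)$, and $\xi_0\circ H$ is $s^e$ times a unit. For $f\in W$, the function $F=\xi_0^2f$ is a polynomial in $\xi$, and $F\circ H$ is divisible by $s^{2e}$.

At the point $[v^\circ]$, the differential $dF$ is a fixed multiple of $\hat f(v^\circ,\cdot)$ restricted to $\{x_m=0\}$. These functionals all vanish on $v^\circ$, so their restrictions still span dimension $r$. Choose $F_1,\dots,F_r$ with independent differentials and complete them to local coordinates.

For holomorphic $g$, we have $d(s^{2e}g)=s^{2e-1}(2eg\,ds+s\,dg)$. Since $ds$ can occur only once in a wedge product, the pullback of $dF_1\wedge\dots\wedge dF_r$ is divisible by $s^{2er-1}$. So is the pullback of the volume form $d\xi$. As $dx=\pm\xi_0^{-(m+1)}d\xi$, the order of $\det DH$ along $s=0$ is at least

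$$2er-1-e(m+1)\ge2e-1>0,$$

by Eq. (8). This contradicts the assumption on the determinant. Hence $H$ is polynomial. It is real and $|H|^2$ has degree at most two, so it is affine. □

## C PROOFS OF FORMAL RESULTS

### C.1 Stability dichotomy

*Proof of Theorem 3.1(a).* Write $\delta=\delta(G,\theta')$. Since $\nu$ has mass at most one, we may assume that $\delta$ is small. We use

$$\sum_k\|\sqrt{p_k}-\sqrt{q_k}\|_2^2\le\delta,\qquad\|p_k-q_k\|_1\le2\sqrt\delta.\tag{9}$$

**Recovery of the heads.** A common change of variables preserves $\int\sqrt{p_1'p_k'}$. By Eq. (9), this affinity is therefore bounded below. It equals

$$\det(\Sigma_k')^{1/4}\det\big(\tfrac{I+\Sigma_k'}2\big)^{-1/2}\exp\big(-\tfrac14\mu_k'^\top(I+\Sigma_k')^{-1}\mu_k'\big),$$

so $\theta'$ lies in a fixed compact subset of $\Theta$.

Fix a closed ball $\mathcal T$ inside $\{t\in\mathbb R^n:t_k>0,\ \sum_{k\ge2}t_k<1\}$, and put $t_1=1-\sum_{k\ge2}t_k$. The Gaussian integral

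$$h_\theta(t)=\mathbb E\,e^{t\cdot\ell(X)}=\int\prod_{k=1}^Kp_k^{t_k}$$

is analytic in $(\theta,t)$, and $h_{\theta'}(t)=\int\prod_kq_k^{t_k}$. Telescoping, the bound $|a^{t_k}-b^{t_k}|\le|a-b|^{t_k}$, and Hölder's inequality give

$$|h_\theta(t)-h_{\theta'}(t)|\le\sum_k\|p_k-q_k\|_1^{t_k}\le C\delta^c.$$

A Laplace transform on a ball determines the law. By (R2), the analytic function $\theta'\mapsto\int_{\mathcal T}(h_\theta-h_{\theta'})^2dt$ therefore vanishes exactly on $\mathcal O(\theta)$. On a compact set, the absolute value of an analytic function dominates a constant times a power of the distance to its zero set (Łojasiewicz, 1959). Hence

$$\eta:=\operatorname{dist}(\theta',\mathcal O(\theta))\le C\delta^c.\tag{10}$$

Rotate $G$ and $\theta'$ together so that $|\theta'-\theta|=\eta$. This leaves the $q_k$ unchanged.

**Recovery of the likelihood ratios.** Put $r_k=\log(q_k/p_k)$. Then $\ell_k'\circ G-\ell_k=r_k-r_1$. The inequality $\min\{1,r^2\}\le C(e^{r/2}-1)^2$ and Eq. (9) give $\int\min\{1,r_k^2\}\,d\nu\le C\delta$.

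Next, $|\ell'(y)-\ell(y)|\le C\eta(1+|y|^2)$. Moreover $p_1\le2q_1+2(\sqrt{p_1}-\sqrt{q_1})^2$, and $G$ sends $q_1$ to $\gamma$. It follows that $\int\min\{1,|\ell'\circ G-\ell\circ G|^2\}\,d\nu\le C\eta^2+2\delta$. Together,

$$\int\min\{1,|\ell(G(x))-\ell(x)|^2\}\,d\nu\le C(\delta+\eta^2).$$

Define the semialgebraic function

$$s(x)=\inf_{y\ne x}\frac{|\ell(y)-\ell(x)|}{\min\{1,|y-x|\}}.$$

Splitting according to whether $s(x)\le\varepsilon$ gives, for $0<\varepsilon\le1$,

$$\int\min\{1,|G(x)-x|^2\}\,d\nu\le\gamma\{s\le\varepsilon\}+C\varepsilon^{-2}(\delta+\eta^2).\tag{11}$$

**Inversion of the likelihood ratios.** We use standard dimension and selection properties of semialgebraic sets (Bochnak et al., 1998). If $s(x)=0$, one of the following holds.

1. *The derivative $D\ell(x)$ is not injective.* By (R1), the constant rank theorem and Fubini's theorem, the generic rank of $\ell$ is $m$. These points form a null set.
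2. *Some $y\ne x$ has $\ell(y)=\ell(x)$.* If these points had positive measure, we could select a smooth $y(x)$ on an open set of regular points. The identity $D\ell(y)Dy=D\ell(x)$ would make $y$ a local diffeomorphism, contradicting (R1).
3. *The value $\ell(x)$ is a limit of $\ell(y_i)$ with $|y_i|\to\infty$.* Identify $\mathbb R^m$ semialgebraically with an open ball. Such values lie in the projection of the frontier of the graph of $\ell$, which has dimension less than $m$. Their regular preimages form a null set.

Thus $s>0$ almost everywhere. There is a nonzero polynomial $P$ with $P(x,s(x))=0$. Dividing by a power of its last variable, we may assume $P(\cdot,0)\not\equiv0$, with the identity still valid almost everywhere. If $s(x)\le\varepsilon$, then $|P(x,0)|\le C\varepsilon(1+|x|)^D$ for a fixed $D\ge1$.

A nonzero polynomial $f$ satisfies $\gamma\{|f|\le\tau\}\le C\tau^c$ (Carbery & Wright, 2001). Splitting at $|x|=\varepsilon^{-1/(2D)}$ therefore gives $\gamma\{s\le\varepsilon\}\le C\varepsilon^c$. Taking $\varepsilon$ to be a small power of $\delta$ in Eqs. (10)–(11) proves Eq. (5).

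**Borel automorphisms.** After an affine normalization, such a map $G$ preserves $\gamma$ and satisfies $\ell'\circ G=\ell$ almost everywhere. By (R2), $\ell'=\ell\circ O$. By (R1), $OG$ is the identity almost everywhere. □

*Proof of Theorem 3.1(b).* We first find $\theta'$ and a coupling of $X,Y\sim\gamma$ such that $\ell(X)=\ell'(Y)$ almost surely, while no orthogonal $O$ gives $X=OY$ almost surely.

If (R2) fails, take $\theta'\notin\mathcal O(\theta)$ with the same likelihood-ratio law. Draw $X$ and $Y$ conditionally independently given the common value. An identity $X=OY$ would imply $\ell'=\ell\circ O$.

If (R1) fails, use the same construction with $\theta'=\theta$. Then $X\ne Y$ with positive probability. Mix this coupling equally with the diagonal coupling, which excludes every $O\ne I$ as well.

Lemma B.1(b)–(c) gives maps $G_i$ with $(X,G_i(X))\to(X,Y)$ in law and $\delta(G_i,\theta')\to0$. Suppose $\operatorname{err}(G_i)\to0$ along a subsequence. Since $\nu$ is equivalent to $\gamma$, there are affine $a_i$ with $a_i(G_i(X))-X\to0$ in probability. As $G_i(X)\sim\gamma$, a further subsequence of $a_i$ converges to an orthogonal $O$. This gives $X=OY$, a contradiction. □

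### C.2 Identifiability and stability thresholds

*Proof of Theorem 3.2.* (a) The rank of $\ell$ is less than $m$, so (R1) fails.

Suppose $A_2\succ0$. Choose polynomials $f_1=\ell_2,f_2,\dots,f_{m-1}$ whose differentials are generically independent and generically span all $d\ell_k$. Their cross product $J=\nabla f_1\times\dots\times\nabla f_{m-1}$ is a nonzero divergence-free field that annihilates every $d\ell_k$. Since $\ell_2$ is proper, a suitable cutoff $\chi$ makes $\chi(\ell_2)J/\gamma$ nonzero and compactly supported. Its flow preserves $\gamma$ and $\ell$, hence every head, and is not affine for small nonzero times.

(b) By (N) and Bézout's theorem, the equation $\ell(x)=w$ has exactly $2^m$ complex solutions, counted with multiplicity, for every $w\in\mathbb C^m$. For generic real $x$, all solutions for $w=\ell(x)$ are regular. Nonreal solutions occur in conjugate pairs, so there is a second real one. The two local inverse branches contradict (R1), and the heads are unstable.

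For identifiability, choose the means so that $V^+$ separates, by Lemma B.2. Let $\delta(G,\theta')=0$ and $H=G^{-1}$. Then $H$ preserves $\gamma$ and $\ell\circ H=\ell'$.

Near any $y$ for which $H(y)$ is a regular point of $\ell$, the map $H=\ell^{-1}\circ\ell'$ is analytic and algebraic. By Lemma B.3, $f\circ H$ agrees there with a quadratic for every $f\in V^+$. Separation makes $H$ rational there, and Lemma B.4(a) makes it affine.

Each of these local affine maps $O$ preserves $\gamma$ and satisfies $\ell\circ O=\ell'$ globally, by analytic continuation. Thus $O$ is orthogonal, and for $f\in V^+$ the function $f\circ O$ does not depend on the neighborhood. By separation, neither does $O$. The points $y$ considered are dense, so $H=O$ everywhere.

(c) Choose the means so that $V$ separates. Then (R1) holds, and $X=R(\ell(X))$ almost surely for a rational $R$.

If $\ell'(X)$ has the law of $\ell(X)$, then $H=R\circ\ell'$ is a well-defined real rational map with

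$$H(X)\sim\gamma,\qquad\ell\circ H=\ell'.\tag{12}$$

The second identity holds because $\ell(R(w))=w$ almost everywhere under the common law. By Lemma B.4(a), $H$ is affine, hence orthogonal. This proves (R2). □

### C.3 Sharp exponent

*Proof of Theorem 3.3.* By Theorem 3.2, we may assume that (N) holds and $\theta$ is rigid. Put $j=K-m-1=n-m$.

**Lipschitz recovery of the heads.** Let $\mathcal K_\theta=\bigcap_{t\in\mathcal T}\ker D_\theta h_\theta(t)$. Choose finitely many $t^{(i)}$ so that $\theta\mapsto(h_\theta(t^{(i)}))_i$ attains the largest possible rank. By analyticity, it has this rank on an open set of full measure, and we take $\theta$ in this set.

By maximality, the kernel of the derivative is $\mathcal K_\theta$ throughout that set. The local level set through $\theta$ is thus a connected manifold on which every $h(t)$ is constant. By (R2), it lies in $\mathcal O(\theta)$. Hence $\mathcal K_\theta\subset T_\theta\mathcal O(\theta)$.

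For $\psi\in C_c^\infty(\mathbb R^n)$, put $M_\psi(\theta)=\mathbb E\,\psi(\ell(X))$, a smooth function of $\theta$. A direction annihilated by every $DM_\psi$ belongs to $\mathcal K_\theta$. To see this, take cutoffs of $e^{t\cdot w}$ and use dominated convergence. We can therefore select finitely many $\psi$ so that the derivative of $M=(M_\psi)$ is injective on the normal space of the orbit.

The function $\Phi_\psi(a)=a_1\psi(\log(a_2/a_1),\dots,\log(a_K/a_1))$ is homogeneous of degree one and has bounded gradient on the positive orthant. Homogeneity and a change of variables give

$$|M_\psi(\theta)-M_\psi(\theta')|=\Big|\int\Phi_\psi(p_1,\dots,p_K)-\int\Phi_\psi(q_1,\dots,q_K)\Big|\le C\sqrt\delta,$$

by Eq. (9). After the rotation in C.1, the vector $\theta'-\theta$ is normal to the orbit, and it is small by Eq. (10). Taylor's formula then gives $|M(\theta')-M(\theta)|\ge c\eta$. Thus

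$$\eta\le C\sqrt\delta.\tag{13}$$

**Transversality.** Define a bilinear map $B:\mathbb R^{m+1}\times\mathbb R^m\to\mathbb R^n$ by $B_k((u_0,u),v)=(u_0b_k-A_ku)^\top v$. Then

$$\ell(y)-\ell(x)=B\big(\tfrac{\hat x+\hat y}2,\,y-x\big).\tag{14}$$

For nonzero arguments, the value of $B$ depends linearly and surjectively on $\theta$. The same is true of

$$\big(\ell(y)-\ell(x),\,D\ell(y)v\big),\qquad x\ne y,\quad|v|=1,\tag{15}$$

because the quadratic $|\cdot-y|^2$ shows that the two functionals are independent.

By the parametric transversality theorem (Guillemin & Pollack, 1974), for almost every $\theta$ zero is a regular value of three maps: $B$ on $S^m\times S^{m-1}$, its restriction to $\{u_0=0\}$, and the map in Eq. (15).

The zero set $Z$ of $B$ on $S^m\times S^{m-1}$ is then empty or a compact manifold of dimension $m-1-j$. Its intersection with $\{u_0=0\}$ has smaller dimension. By Eq. (14), $Z$ is empty exactly when $\ell$ is injective.

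**Upper bound.** If $Z$ is empty, compactness and Eq. (14) give $|\ell(y)-\ell(x)|\ge c|y-x|$. Hence $s\ge c$, and Eqs. (11) and (13) give the bound $C\delta$.

Suppose $Z$ is nonempty. Since zero is a regular value, $|B|\ge c\operatorname{dist}(\cdot,Z)$ on $S^m\times S^{m-1}$. If $s(x)\le\varepsilon$, some $y\ne x$ has $|\ell(y)-\ell(x)|\le2\varepsilon|y-x|$. Put

$$w=\frac{\hat x+\hat y}2,\qquad v=\frac{y-x}{|y-x|},\qquad\tau=\frac{|y-x|}2.$$

Then $(w/|w|,v)$ is within $C\varepsilon/|w|$ of some $(u_*,v_*)\in Z$. We have $\hat x=w-\tau v^\circ$, $\tau\le|w|+|\hat x|$ and $|w|\ge1$. Therefore

$$\big|\hat x-(|w|u_*-\tau v_*^\circ)\big|\le C\varepsilon|\hat x|.$$

The vectors $u_*$ and $v_*^\circ$ are independent, since otherwise $v_*$ would violate (N). Thus $\hat x/|\hat x|$ lies within $C\varepsilon$ of the unit circle in their span.

The union of these circles is the smooth image of a compact manifold of dimension $m-j$. Its $C\varepsilon$-neighborhood in $S^m$ is covered by $C\varepsilon^{-(m-j)}$ balls of radius $C\varepsilon$. The law of $\hat X/|\hat X|$ has bounded density on $S^m$, because $\gamma(x)|\hat x|^{m+1}$ is bounded. Hence

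$$\gamma\{s\le\varepsilon\}\le C\varepsilon^j.$$

Eqs. (11) and (13) bound the error by $C(\varepsilon^j+\delta\varepsilon^{-2})$. Taking $\varepsilon=\delta^{1/(j+2)}$ gives $C\delta^{j/(j+2)}$.

**Lower bound.** We keep $\theta'=\theta$. Let $\sigma$ preserve $\gamma$ and be the identity outside a fixed ball. Put $\Delta_k=\ell_k(\sigma(X))-\ell_k(X)$, which is bounded uniformly in $\sigma$. Since $\mathbb E\,e^{\ell_k(X)+\Delta_k}=1$, the sum in Eq. (7) with $Y=\sigma(X)$ equals

$$\sum_k\mathbb E\big[e^{\ell_k(X)}(e^{\Delta_k}-1-\Delta_k)\big]\le C\,\mathbb E|\Delta|^2.\tag{16}$$

Suppose also that $\sigma$ moves every point of a set of $\gamma$-measure $\lambda$ by at least $\rho\le1$. Then

$$\operatorname{err}(\sigma)\ge c\lambda\rho^2.\tag{17}$$

Indeed, fix a norm on affine maps and a small $c_0$. If $\|a-\mathrm{Id}\|\le c_0\rho$, then $|a(\sigma(x))-x|\ge\rho/2$ on the moved set. Otherwise, a fixed ball on which $\sigma$ is the identity contributes at least $c\rho^2$ to the integral in Eq. (3).

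First rotate $(x_1,x_2)$ by the angle $t\chi(|x|^2)$, where $\chi$ is a nonzero bump function on $(0,\infty)$. This diffeomorphism has loss at most $Ct^2$ and error at least $ct^2$ for small $t$. Hence $\omega(\delta)\ge c\delta$.

Now suppose $\ell$ is not injective. By Eq. (14) and transversality, the set

$$\mathcal D=\{(x,y):x\ne y,\ \ell(x)=\ell(y)\}$$

is a nonempty manifold of dimension $m-j$. The zero set of the map in Eq. (15) has dimension $m-1-2j$ or is empty. Since $\mathcal D$ is symmetric, it contains a point $(x_*,y_*)$ where both $D\ell(x_*)$ and $D\ell(y_*)$ are injective.

The tangent space of $\mathcal D$ there is $\{D\ell(x_*)\dot x=D\ell(y_*)\dot y\}$. Both coordinate projections are therefore bi-Lipschitz on a small compact piece of $\mathcal D$, with disjoint images.

For $\varepsilon=1/N$ small, choose on the order of $\varepsilon^{-(m-j)}$ points $(x_i,y_i)$ of this piece, separated by a large multiple of $\varepsilon$. Cells of level $N$ containing these points are all distinct. Let $\sigma$ exchange the cell of $x_i$ with that of $y_i$, as in Lemma B.1(a).

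The exchanged mass has order $\varepsilon^j$. On it, $|\sigma(x)-x|\ge c$ and $|\ell(\sigma(x))-\ell(x)|\le C\varepsilon$. Also, $|\operatorname{err}(G_i)-\operatorname{err}(\sigma)|\le\gamma\{G_i\ne\sigma\}$ for the smooth approximants. Lemma B.1 and Eqs. (16)–(17) thus give a smooth diffeomorphism with loss at most $C\varepsilon^{j+2}$ and error at least $c\varepsilon^j$. Monotonicity of $\omega$ completes the proof of Eq. (6).

**Occurrence of the two cases.** If $K\ge2m+1$, then $m-1-j<0$, so $Z$ is empty.

If $K\le2m$, impose $b_k^\top e_1=0$ for all $k$, so that $B(\hat0,e_1)=0$. The derivative there is

$$(\dot u,\dot v)\mapsto\big(b_k^\top\dot v-(A_ke_1)^\top\dot u\big)_k,\qquad\dot v\perp e_1.$$

Each row has $2m-1\ge n$ free coefficients, so small $A_k$ and suitable $b_k$ make it surjective. By the implicit function theorem, the zero persists on an open set of heads.

Finally, Hopf (1941) proved that if a bilinear map $\mathbb R^{m+1}\times\mathbb R^m\to\mathbb R^n$ has no zero with both arguments nonzero, then $\binom ni$ is even for all $n-m<i\le m$. Suppose $2^a\le m<2^{a+1}$ and $K\le2^{a+1}$. Then $i=2^a$ lies in this range and $\binom n{2^a}$ is odd. Hence $Z$ is nonempty. □

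### C.4 Optimal worst-case count

*Proof of Theorem 3.4.* Affine independence gives $\dim V=K$, so $\operatorname{codim}V\le m-1$. By Lemma B.2(a), $V$ separates, and (R1) holds.

Suppose $\ell'(X)$ has the law of $\ell(X)$. As in C.2, there is a rational $H$ satisfying Eq. (12). The law determines the affine relations among the likelihood ratios, so $\dim V'=\dim V$. Thus $V'$ also separates, and $H$ is injective off a proper algebraic set.

Since $H$ preserves $\gamma$, the change-of-variables formula gives $\gamma(H(y))|\det DH(y)|=\gamma(y)$ on an open set. By Lemma B.3, the rational functions $|H|^2-|y|^2$ and $\det DH$ are constant, and the latter is nonzero. Lemma B.4(b) with $W=V^+$ shows that $H$ is affine, hence orthogonal. This proves (R2).

For sharpness, take all means zero and let $A_2,\dots,A_K$ be a basis of the symmetric matrices, scaled so that $I+A_k\succ0$. These $m(m+1)/2+1$ heads are affinely independent. Their map $\ell$ is even, so (R1) fails. □

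### C.5 Nonlinear equivalence with injective likelihood ratios

*Proof of Proposition 3.5.* Write $x=(w,t,z)\in\mathbb C\times\mathbb R\times\mathbb R^{m-3}$ and define

$$G(w,t,z)=\Big(\frac{1+it}{1-it}\,w,\ t,\ z\Big).$$

This map rotates $w$ by $2\arctan t$, so it is a nonaffine smooth diffeomorphism preserving $\gamma$. Let $W$ be spanned by all polynomials of degree at most two in $(t,z)$, together with

$$|w|^2,\qquad\operatorname{Re}\big((1+it)w\big),\qquad\operatorname{Im}\big((1+it)w\big).$$

Then $\dim W=m(m-1)/2+3$. If $G(x)=(w',t,z)$, we have $|w|^2=|w'|^2$ and $(1+it)w=(1-it)w'$. Hence $f\circ G^{-1}\in\mathcal P_2$ for every $f\in W$.

Choose the $\ell_k$ to be small multiples of a basis of $W$ modulo constants, normalized so that $\mathbb E\,e^{\ell_k(X)}=1$. The resulting heads are affinely independent. The image of $P_k$ under $G$ has density $\gamma\,e^{\ell_k\circ G^{-1}}$, which is Gaussian. The heads are therefore not identifiable.

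On the other hand, $t$, $z$ and $(1+it)w$ are affine functions of $\ell(x)$. Since $1+it\ne0$, the map $\ell$ has a smooth left inverse and is an embedding. □
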